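\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{th0}{Theorem 0}

\begin{document}

\title{The Housing Problem with Bundles:\\ The Exact Domain of the Afriat Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ekeland and Galichon showed that, when each individual holds one house, an allocation is Pareto efficient if and only if it solves an optimal assignment problem for some positive welfare weights, the dual variables being Afriat's numbers. This paper determines how far that duality extends in finite markets where each individual holds a fixed number of houses and has a utility over bundles. Two local conditions on each utility are sufficient. Under them, efficiency is equivalent to cyclical consistency of one-for-one swaps, to weighted optimality, and to Afriat's inequalities. Conversely, any utility that violates either condition can be placed among single-house individuals so that an efficient allocation fails Afriat's inequalities. The resulting class contains all single-house utilities, all matroid rank functions, and some utilities with complementarities. Among monotone gross substitutes valuations, we also find the largest domain containing unit demand on which efficiency is equivalent to weighted optimality.
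\end{abstract}

{\footnotesize\noindent\textbf{JEL codes}: primary D11, secondary C60, C78, D61.

\noindent Keywords: Afriat's theorem, optimal assignments, indivisible allocations, second welfare theorem, maximal domain.}

\section{Introduction}

Two classical results describe efficient allocations of indivisible goods by means of an optimal assignment problem and its dual prices. They rest on quite different assumptions.

\begin{itemize}
\item In the housing problem of Shapley and Scarf (1974), there is no money and everybody holds one house. Ekeland and Galichon (2013) observed that Afriat's theorem is a second welfare theorem for this problem. They deduced that the efficient allocations are the optimal assignments for positive welfare weights.

\item In the markets of Kelso and Crawford (1982), individuals hold bundles and utility is transferable. Optimal assignments are supported by prices when valuations have the gross substitutes property. Gul and Stacchetti (1999) showed that no larger class of monotone valuations containing unit demand guarantees this.
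\end{itemize}

This paper treats markets with bundles and without money. Gross substitutability is then insufficient: even with additive utilities, a lottery can dominate an efficient allocation, and no welfare weights exist. We ask which class of utilities takes its place.

The answer, when each individual holds a fixed number $k$ of houses, consists of two conditions. First, a utility may take at most two values on the bundles drawn from any $k+1$ houses. Second, it must satisfy a weak form of midpoint concavity between bundles that differ by two swaps. Both conditions are empty when $k=1$. Theorem~\ref{main} shows that the whole duality holds when every utility satisfies them, so it contains the characterization of Ekeland and Galichon as its single-house case. Theorem~\ref{converse} shows that the class cannot be enlarged by even one utility without losing Afriat's inequalities. The class neither contains nor is contained in the gross substitutes class.

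\bigskip

On the side of revealed preference, the underlying result is due to Afriat (1967). Its matrix form was proved by Fostel, Scarf and Todd (2004) and applied to nonlinear budgets by Forges and Minelli (2009). He and Hu (2026) give a combinatorial treatment. Kolesnikov, Kudryavtseva and Nagapetyan (2013) and Lanier, Polisson and Quah (2026) develop the link with optimal transport for homogeneous and quasilinear consumers. On the side of allocation, Che, Kim, Kojima and Ryan (2024) study welfare weights on convex utility sets, and Miralles and Pycia (2021) prove a second welfare theorem for lotteries. To apply either result here, one must already know that no lottery dominates the allocation. The closest earlier results establish this for particular classes. Van Rossum and Dollevoet (2025) obtain it for bipartite matchings. Benabbou, Chakraborty, Igarashi and Zick (2021) show that efficient allocations are utilitarian when all valuations are matroid rank functions. Imamura and Kawase (2024) show, for unit demand and strict preferences, that matroid constraints are those under which serial dictatorship yields all efficient matchings. We know of no earlier description of the maximal domain. Our proofs borrow several exchange arguments from discrete convex analysis, which are credited where they are used.

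\bigskip

Section 2 extends the duality to bundles and gives its revealed preference reading. Section 3 proves the converse, interprets the two conditions, and treats gross substitutes and constraints on the set of occupied houses.

\section{Revealed preference and the allocation of bundles}

\subsection{The case of one house per individual}

A square matrix $R$ is \emph{cyclically consistent} if there is no cycle $a_1,\dots,a_{r+1}=a_1$ along which all entries $R_{a_sa_{s+1}}$ are nonpositive and at least one is negative. The following statement collects Theorem 0, Proposition 3 and Theorem 4 of Ekeland and Galichon (2013). It is recalled for comparison and is not used in the proofs.

\begin{th0}
Let individual $i$ hold house $i$, and let $R_{ij}$ be her utility loss on moving to house $j$. The following are equivalent:

(i) the allocation is Pareto efficient;

(ii) $R$ is cyclically consistent;

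(iii) for some weights $\lambda_i>0$, the minimum of $\sum_i\lambda_iR_{i\sigma(i)}$ over permutations $\sigma$ is zero;

(iv) there are $\lambda_i>0$ and $v_j$ with $v_j-v_i\le\lambda_iR_{ij}$ for all $i,j$;

(v) the allocation is a no-trade equilibrium.
\end{th0}

\subsection{Pareto efficient allocation of bundles}

Let $H$ be a finite set of houses. Individual $i=1,\dots,n$ holds a set $A_i\subseteq H$ of $k_i\ge1$ houses. Her \emph{bundles} are the subsets of $H$ of size $k_i$, and she has a real-valued utility $u_i$ on them. The sets $A_i$ may overlap, in which case a house exists in several copies. An \emph{allocation} is a family of bundles $(B_i)$ that uses each house as many times as $(A_i)$ does. The allocation $(A_i)$ is \emph{Pareto efficient} if no allocation is weakly better for everybody and strictly better for somebody.

We write $A-a+b$ for the result of swapping $a\in A$ for $b\notin A$, and $T+ab$ for $T\cup\{a,b\}$. For prices $\pi\in\mathbb R^H$ we write $\pi(B)=\sum_{a\in B}\pi_a$. Put
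\[
R_i(B)=u_i(A_i)-u_i(B).
\]
The \emph{swap matrix} is defined by $R_{aa}=0$ and, for $a\ne b$,
\[
R_{ab}=\min\{R_i(A_i-a+b):\ a\in A_i,\ b\notin A_i\},
\]
an empty minimum being $+\infty$.

The \emph{distance} between two bundles of the same size is $|X\setminus Y|$, and bundles at distance one are \emph{neighbors}. Two bundles $X=T+ab$ and $Y=T+cd$ at distance two have four \emph{mixed bundles}. These form two \emph{complementary pairs},
\[
\{T+ac,\ T+bd\}\quad\text{and}\quad\{T+ad,\ T+bc\}.
\]

\begin{definition}[Admissible utility]\label{def}
A utility $u$ on bundles of size $k$ is \emph{admissible} if it satisfies the following two conditions.

\textbf{(C1)} On the bundles contained in any set of $k+1$ houses, $u$ takes at most two values.

\textbf{(C2)} Let $X,Y$ be at distance two, and let $\bar u=(u(X)+u(Y))/2$. Either some mixed bundle has utility greater than $\bar u$, or both members of some complementary pair have utility equal to $\bar u$.
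\end{definition}

A violation of (C1) involves bundles that differ only in three houses, and a violation of (C2) bundles that differ only in four. We shall often use (C1) in the form
\begin{equation}\label{any}
u(A-a+b)>u(A)\quad\Longrightarrow\quad u(A-a'+b)\ge u(A)\ \text{ for all }a'\in A.
\end{equation}

\subsection{A characterization of efficiency}

\begin{theorem}\label{main}
Assume that every $u_i$ is admissible. The following are equivalent:

(i) $(A_i)$ is Pareto efficient;

(ii) the swap matrix is cyclically consistent;

(iii) there are weights $\lambda_i>0$ such that
\[
\min_{\text{allocations }(B_i)}\ \sum_{i=1}^n\lambda_iR_i(B_i)=0;
\]

(iv) there are weights $\lambda_i>0$ and prices $\pi$ such that, for all $i$ and all her bundles $B$,
\begin{equation}
\lambda_i\bigl(u_i(B)-u_i(A_i)\bigr)\le\pi(B)-\pi(A_i);\tag{AFRIAT}
\end{equation}

(v) $(A_i)$ is a no-trade equilibrium: there are prices $\pi$ such that $u_i(B)\ge u_i(A_i)$ implies $\pi(B)\ge\pi(A_i)$, and $u_i(B)>u_i(A_i)$ implies $\pi(B)>\pi(A_i)$.
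\end{theorem}

We make three comments before the proof. First, when $A_i=\{i\}$ the hypothesis is empty, and we recover Theorem 0 with $v=-\pi$.

Second, by linear programming duality, (iv) says that $(A_i)$ remains optimal in (iii) when individuals may receive lotteries and houses need only clear in expectation (see Bikhchandani and Mamer 1997). For single houses this relaxation changes nothing. For bundles, (iv) is in general stronger than (iii).

Third, (ii) tests efficiency from one-for-one swaps alone, in polynomial time. For general additive valuations, testing efficiency is coNP-complete (de Keijzer, Bouveret, Klos and Zhang 2009).

The substance of the proof is in (i)$\Rightarrow$(ii) and (ii)$\Rightarrow$(iv), which occupy the next two subsections. There $u$ denotes an admissible utility on bundles of size $k$.

\subsection{From swaps to trading cycles}

A \emph{box} is a family of bundles of the form $\{B:P\subseteq B\subseteq P'\}$. We write $[X,Y]$ for the box with $P=X\cap Y$ and $P'=X\cup Y$. A box that contains $X$ and $Y$ contains $[X,Y]$. The words ``better'' and ``best'' refer to $u$.

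Let $\Psi$ map the bundles within some set of houses to a totally ordered set. Consider the property:

\begin{quote}
\textbf{(Q)} If $X,Y$ are at distance two and $\Psi(X)\le\Psi(Y)$, then some mixed bundle $Z$ has $\Psi(Z)\ge\Psi(X)$, with strict inequality if $\Psi(X)<\Psi(Y)$.
\end{quote}

The next lemma is essentially the local characterization of quasi M-convexity of Murota and Shioura (2003). We include its short proof.

\begin{lemma}\label{local}
If $\Psi$ satisfies (Q) and $\Psi(B)>\Psi(A)$, then $A$ has a neighbor $C\in[A,B]$ with $\Psi(C)>\Psi(A)$.
\end{lemma}

\begin{proof}
We use induction on the distance, the case of distance one being trivial. Let $C$ maximize $\Psi$ among the neighbors of $A$ in $[A,B]$, and suppose $\Psi(C)\le\Psi(A)$. By induction, $C$ has a neighbor $C'\in[C,B]$ with $\Psi(C')>\Psi(C)$. The bundles $A$ and $C'$ are at distance two. Each of their mixed bundles $Z$ has $\Psi(Z)\le\Psi(C)$, hence $\Psi(Z)\le\Psi(A)$ and $\Psi(Z)<\Psi(C')$. This contradicts (Q), whether $\Psi(C')\le\Psi(A)$ or $\Psi(A)<\Psi(C')$.
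\end{proof}

From now on, vectors are compared lexicographically. For any prices $\pi$, put
\[
\tilde u(B)=\bigl(u(B),-\pi(B)\bigr).
\]
A complementary pair has total price $\pi(X)+\pi(Y)$. So either alternative in (C2) gives a mixed bundle $Z$ with $2\tilde u(Z)\ge\tilde u(X)+\tilde u(Y)$. Therefore $\tilde u$ satisfies (Q), and so does $u$ (take $\pi=0$).

\begin{lemma}\label{cycle}
If all utilities are admissible and the swap matrix is not cyclically consistent, then $(A_i)$ is not Pareto efficient.
\end{lemma}

\begin{proof}
As in matroid intersection (see Murota 2003), take a shortest cycle $\Gamma$ that violates cyclical consistency. It visits no house twice. Assign each arc $(a,b)$ of $\Gamma$ to an individual who attains the minimum in $R_{ab}$, and let her give up $a$ and receive $b$. This produces an allocation. Call the arc \emph{strict} if $R_{ab}<0$. We show that nobody loses, and that anyone with a strict arc gains.

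Fix an individual with utility $u$, initial bundle $A$ and new bundle $B$. Choose a strict arc $\gamma$ of $\Gamma$, one of her own if she has any. List her arcs $(a_1,b_1),\dots,(a_r,b_r)$ in the order in which they are met after $\gamma$, so that $\gamma$ comes last if it is hers. Then
\begin{align}
u(A-a_s+b_t)&\le u(A)\quad\text{if }s\ne t,\label{chord1}\\
u(A-a_s+b_t)&<u(A)\quad\text{if }s<t\text{ and }(a_t,b_t)\ne\gamma.\label{chord2}
\end{align}
Indeed, a failure of either would make $(a_s,b_t)$ a shortcut that gives a shorter violating cycle.

\emph{Case 1: she has no strict arc.} By (\ref{chord1}) and Lemma~\ref{local}, $A$ is best in $[A,B]$. For $s\le t$, the bundle $A-a_s+b_t$ is best in $[A,B]$ if and only if $s=t$. Let $A'=A-a_1+b_1$, which is best. For $2\le s\le t$, consider the three pairs
\[
\{A,\ A'-a_s+b_t\},\qquad\{A',\ A-a_s+b_t\},\qquad\{A-a_1+b_t,\ A-a_s+b_1\}.
\]
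Each is at distance two and has the other two as its complementary pairs. By (C2), if one pair consists of best bundles, so does another. The third does not. Hence $A'-a_s+b_t$ is best if and only if $A-a_s+b_t$ is. So $A'$ and the remaining arcs satisfy the same hypotheses, and induction on $r$ gives $u(B)=u(A)$.

\emph{Case 2: she has a strict arc.} We first show that she has only one. Suppose that $X=A-a_s+b_s$ and $Y=A-a_t+b_t$, with $s\neq t$, satisfy $u(A)<u(X)\le u(Y)$. By (\ref{chord1}), three of their mixed bundles have utility at most $u(A)$. By (C2), the fourth, $X-a_t+b_t$, is better than $X$. But $X-b_s+b_t=A-a_s+b_t$ is worse than $X$, contrary to (\ref{any}).

So her only strict arc is $(a_r,b_r)$. Let $B'=B-b_r+a_r$. The argument of Case 1, applied to the first $r-1$ arcs, gives $u(B')=u(A)$. The only neighbor of $A$ in $[A,B]$ that is better than $A$ is $A-a_r+b_r$. By Lemma~\ref{local}, every bundle of $[A,B]$ better than $A$ therefore contains $b_r$ and omits $a_r$. By the same lemma, $B'$ has a better neighbor in $[A,B]$. That neighbor can only be $B$.
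\end{proof}

\subsection{From swaps to prices}

We shall use prices that grow geometrically along a ranking of the houses. To first order, the price of a bundle then depends only on how many houses of the highest relevant rank it contains. We need to control utility as a function of this number, and we start with a consequence of (C1).

\begin{lemma}\label{one}
Let $X$ be best among the bundles of a box that omit a house $p$. If $X$ is not best in the whole box, then some bundle $X-a+p$ of the box is.
\end{lemma}

\begin{proof}
By Lemma~\ref{local}, $X$ has a better neighbor $X'$ in the box, necessarily of the form $X-a+p$. If $X'$ is not best, it has in turn a better neighbor $X'-e+c$ in the box. By (\ref{any}), $u(X'-p+c)\ge u(X')>u(X)$. This is impossible, because $X'-p+c$ lies in the box and omits $p$.
\end{proof}

For the next two lemmas, fix $U\subseteq S\subseteq H$ with $|S|\ge k$, consider only bundles contained in $S$, and put $N(B)=|B\cap U|$. Assume that
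\begin{equation}\label{prices}
\pi\text{ is constant on }U,\qquad\text{and}\qquad N(B)<N(B')\ \Longrightarrow\ \pi(B)<\pi(B').
\end{equation}
For integers $j\ge j_0=\min_BN(B)$, define the nondecreasing function
\[
F(j)=\max\{\tilde u(B):N(B)\le j\}.
\]

\begin{lemma}\label{budget}
Let $N(A)=m$. If no neighbor $B$ of $A$ with $N(B)\le m$ has $\tilde u(B)>\tilde u(A)$, then $\tilde u(A)=F(m)$.
\end{lemma}

\begin{proof}
Put $\chi=\max(N-m,0)$ and $\Psi=(-\chi,\tilde u)$. By Lemma~\ref{local}, it suffices to check (Q) for $\Psi$. Let $X,Y$ be at distance two with $\Psi(X)\le\Psi(Y)$. If $\chi$ is constant on $[X,Y]$, we use (Q) for $\tilde u$. Assume that it is not.

If $\chi(X)>0$, then $N(X)\ge N(Y)$. As $N$ is not constant on $[X,Y]$, the set $X\setminus Y$ has a house in $U$ and $Y\setminus X$ has a house outside $U$. Swapping them lowers $\chi$, which proves (Q).

Otherwise $\chi(X)=\chi(Y)=0$, and some mixed bundle has $\chi>0$. This forces $X=T+pc$ and $Y=T+qd$ with $p,q\in U$ and $c,d\notin U$, and only $T+pq$ has $\chi>0$. We omit $T$ from the notation. Since $cd$ is cheaper than $pc$, (Q) holds unless
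\[
u(cd)<u(pc),\qquad u(pd)\le u(pc),\qquad u(qc)\le u(pc).
\]
Assume these inequalities, and recall that $u(pc)\le u(qd)$. We claim that $pc,qd,pd,qc$ have equal utility.

If $u(pq)\le u(pc)$, the second alternative of (C2) must hold, for the pair $\{pd,qc\}$, and the claim follows. If $u(pq)>u(pc)$, apply (C1) to $T+pqc$, $T+qcd$ and $T+pqd$ in turn. This gives $u(qc)=u(pc)$, then $u(qd)=u(qc)$, then $u(pd)=u(qd)$.

By the claim, $\tilde u(pd)+\tilde u(qc)=\tilde u(X)+\tilde u(Y)$, which proves (Q).
\end{proof}

The next lemma is the main step. Its second coordinate is needed because, when the first is locally linear, the weight of the individual has no slack to absorb the prices of houses outside $U$.

\begin{lemma}\label{concave}
For every $j>j_0$, one has $F(j-1)+F(j+1)\le2F(j)$.
\end{lemma}

\begin{proof}
We may assume $F(j+1)>F(j)$. Let $Y$ attain $F(j+1)$, so that $N(Y)=j+1$. By (\ref{prices}), every bundle with $N\le j$ is strictly worse than $Y$. Among the bundles that attain $F(j-1)$, let $X$ be closest to $Y$.

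\emph{Step 1: the box $[X,Y]$.} By Lemma~\ref{local}, $X$ has a better neighbor $X-a_0+b$ in $[X,Y]$. By the choice of $X$, this neighbor has $N\ge j$. Hence $N(X)=j-1$ and $b\in U$. If $X\setminus Y$ contained a house $a'\in U$, then by (\ref{any}) and (\ref{prices}) the bundle $X-a'+b$ would attain $F(j-1)$ and be closer to $Y$. So $X\setminus Y$ is disjoint from $U$, and $Y\setminus X$ contains exactly two houses $p,q$ of $U$.

In $[X,Y]$, the bundle $Y$ is best, and $X$ is best among those that contain neither $p$ nor $q$. Let $t$ be the highest utility of a bundle of $[X,Y]$ that contains exactly one of them. Then $u(X)<t<u(Y)$. Name the two houses so that $t$ is attained with $q$. Lemma~\ref{one}, applied to the bundles of $[X,Y]$ that omit $p$, gives
\[
Z=X-a+q,\qquad a\in X\setminus Y,\qquad u(Z)=t.
\]

\emph{Step 2: an exchange between $Z$ and $Y$.} All bundles of $[Z,Y]$ contain $q$. Call such a bundle \emph{good} if it contains $p$ and has utility $u(Y)$, or omits $p$ and has utility $t$. By Lemma~\ref{one}, the set
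\[
E=\{e\in Z\setminus Y:\ Z-e+p\text{ is good}\}
\]
is not empty. We claim:
\begin{quote}
for every good $Y_1$ containing $p$, there is $e\in E\setminus Y_1$ such that $Y_1-p+e$ is good.
\end{quote}
We argue by induction on the distance from $Y_1$ to $Z$, on the pattern of the local exchange theorem for M-convex functions (Murota 2003). If the distance is one, then $Y_1=Z-e+p$, and this $e$ works.

Suppose the distance is at least two, and take $e_0\in E$. The function $B\mapsto(u(B),|B\cap Z|)$ has the form $\tilde u$ for suitable prices, and it is larger at $Z-e_0+p$ than at $Y_1$. Lemma~\ref{local} thus gives a good bundle $Y_2=Y_1-c+x$ with $c\notin Z$, $c\ne p$ and $x\in Z$. Keeping $c$ fixed, choose such an $x$ in $E$ if possible. By induction there is $y\in E\setminus Y_2$ such that $Y_2-p+y$ is good. With $T=Y_1-p-c$, we have
\[
u(T+pc)=u(T+px)=u(Y),\qquad u(T+xy)=t.
\]

If $T+cy$ is good, take $e=y$. Otherwise $u(T+cy)<t$. By (C1) in $T+pxy$, the value $u(T+py)$ is $t$ or $u(Y)$. By (C1) in $T+pcy$, it is not $t$. Thus $Y_1-c+y$ is good, and our choice of $x$ ensures $x\in E$. If $T+cx$ is good, take $e=x$.

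It remains to exclude the case where $u(T+cx)<t$ and $u(T+cy)<t$. Note that $q\in T$, and let $W=T-q+cxy$. This bundle of $[X,Y]$ contains neither $p$ nor $q$, so it is worse than $Y_1$. The bundles $W$ and $Y_1$ are at distance two, with mixed bundles
\[
T+cx,\qquad T-q+pcx,\qquad T+cy,\qquad T-q+pcy.
\]
All four are worse than $Y_1$. By (C1) in $Y_1+x$ and $Y_1+y$, the first two have equal utility, and so do the last two. Hence (C2) gives
\[
u(W)<\max\{u(T+cx),u(T+cy)\}<t=u(T+xy).
\]
These are three values within $T+cxy$, contrary to (C1). The claim is proved.

\emph{Step 3: conclusion.} The claim for $Y_1=Y$ gives $e\in E$ such that $Z'=Y-p+e$ has utility $t$. Note that $N(Z')=j$. The bundle $Y'=Z-e+p=X-a-e+pq$ has utility $u(Y)$ and is at distance two from $X$. All mixed bundles of $X$ and $Y'$ lie in $[X,Y]$ and have $N=j$.

If one of them has utility above $(u(X)+u(Y))/2$, the lemma holds strictly in the first coordinate. Otherwise, by (C2), both members of a complementary pair have this mean utility, which is therefore at most $t$. One member $Z''$ is $X-e+p$ or $X-e+q$. As $\pi_p=\pi_q$,
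\[
u(Z')+u(Z'')\ge u(X)+u(Y),\qquad\pi(Z')+\pi(Z'')=\pi(X)+\pi(Y).
\]
Thus $2F(j)\ge\tilde u(Z')+\tilde u(Z'')\ge F(j-1)+F(j+1)$.
\end{proof}

We can now prove the characterization.

\begin{proof}[Proof of Theorem~\ref{main}]
All allocations have the same total price. Summing over individuals therefore shows that (iv) implies (iii) and that (v) implies (i). Clearly (iv) implies (v), and (iii) implies (i). Lemma~\ref{cycle} shows that (i) implies (ii).

Assume (ii). Let $h(b)$ be the number of houses, including $b$, from which $b$ can be reached along nonpositive entries of the swap matrix. Then
\begin{equation}\label{rank}
R_{ab}\le0\ \Longrightarrow\ h(b)\ge h(a),\qquad R_{ab}<0\ \Longrightarrow\ h(b)>h(a).
\end{equation}
Set $\pi_a=M^{h(a)}$. We show that, for all large $M$, each individual has a weight satisfying (AFRIAT).

Fix an individual, with utility $u$ and bundle $A$ of size $k$. Let
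\[
\ell=\max_{a\in A}h(a),\qquad S=\{h\le\ell\},\qquad U=\{h=\ell\},\qquad m=N(A).
\]
For $B\subseteq S$ we have $0\le M^{-\ell}\pi(B)-N(B)\le k/M$, so (\ref{prices}) holds when $M>k$.

Suppose that a neighbor $A-a+b\subseteq S$ has larger $\tilde u$ than $A$. By (\ref{rank}) it is not cheaper, so it is strictly better, and $h(a)<h(b)\le\ell$. Thus $a\notin U$. By (\ref{any}) with $a'\in A\cap U$, and by (\ref{rank}), we have $b\in U$. So this neighbor has $N=m+1$, and Lemma~\ref{budget} gives $\tilde u(A)=F(m)$.

Write $F(m+1)-F(m)=(\alpha,-\beta)$, where $\alpha\ge0$ does not depend on $M$. For a bundle $B\subseteq S$, put $r=N(B)-m$. Lemma~\ref{concave} gives
\begin{equation}\label{support}
\tilde u(B)-\tilde u(A)\le F(m+r)-F(m)\le r(\alpha,-\beta).
\end{equation}

Suppose $\alpha>0$. Then $F(m+1)$ is attained by a bundle with $N=m+1$, so $M^{-\ell}\beta\to1$ as $M\to\infty$. Take $\lambda=\beta/\alpha$. If $u(B)-u(A)=r\alpha$, then (\ref{support}) gives $\pi(B)-\pi(A)\ge r\beta$, which is (AFRIAT). Otherwise $u(B)-u(A)<r\alpha$. After division by $M^\ell$, the two sides of (AFRIAT) tend to $(u(B)-u(A))/\alpha$ and $r$, so it holds for large $M$.

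Suppose $\alpha=0$. Then $\beta=0$ by (\ref{prices}), and (\ref{support}) says that $A$ maximizes $\tilde u$ within $S$. Let $\eta>0$ be a lower bound for the positive differences between values of $u$, and take $\lambda=kM^\ell/\eta$. Since $\pi(B)-\pi(A)\ge-kM^\ell$, (AFRIAT) holds for all $B\subseteq S$.

In both cases $\lambda=O(M^\ell)$. A bundle not contained in $S$ has $\pi(B)-\pi(A)\ge M^{\ell+1}-kM^\ell$, so it too satisfies (AFRIAT) for large $M$. There are finitely many individuals and bundles, and (iv) follows.
\end{proof}

\subsection{A dual interpretation}

We now exchange the roles of prices and utilities, as Ekeland and Galichon do. A single consumer takes part in $n$ experiments. In experiment $i$ she must select $k_i$ items of $H$ under a budget constraint $g_i(B)\le0$, and she selects $A_i$, with $g_i(A_i)=0$. Say that the data are \emph{additively rationalizable} if there is $v\in\mathbb R^H$ such that $g_i(B)\le0$ implies $v(B)\le v(A_i)$, and $g_i(B)<0$ implies $v(B)<v(A_i)$. Taking $u_i=-g_i$ and $v=-\pi$ in Theorem~\ref{main} gives the following.

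\begin{proposition}
Assume that every $-g_i$ is admissible. Then additive rationalizability is equivalent to cyclical consistency of the swap matrix. It is also equivalent to the existence of $\lambda_i>0$ such that $\sum_i\lambda_ig_i(B_i)\ge0$ for every reallocation $(B_i)$ of the selected items among the experiments.
\end{proposition}

\section{The domain of the duality}

\subsection{Necessity of the two conditions}

\begin{theorem}\label{converse}
Let $u$ be a utility on the bundles of size $k$ in $H$ that is not admissible. There is a market with one copy of each house, one individual with utility $u$, and $|H|-k$ single-house individuals, in which a Pareto efficient allocation violates (iv) of Theorem~\ref{main}. If $u$ violates (C1), the allocation can be chosen to violate (iii) as well.
\end{theorem}

Together, Theorems~\ref{main} and~\ref{converse} say that the admissible utilities form the largest class that contains the single-house utilities and on which (i)--(v) are equivalent.

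\begin{proof}
Call the individual with utility $u$ the \emph{owner}. Every house outside her bundle is held by a single-house individual. Unless stated otherwise, that individual has utility $0$ for his own house and $-1$ for any other. In a Pareto improvement he can only receive a house of nonnegative utility. Recall that (iv) implies (iii) for arbitrary utilities.

\emph{Suppose (C1) fails.} We can label the houses so that
\[
u(T+ab)>u(T+ac)>u(T+bc).
\]
Let $\delta_1$ and $\delta_2$ be the first and second gaps. Give the owner $T+ac$, and let the holder of $b$ have utility $K>\delta_2/\delta_1$ for $a$. The only trade he accepts hurts the owner, so the allocation is efficient. Let $\lambda$ and $\mu$ be the weights of the owner and of this holder in (iii). The trade of $c$ for $b$ gives $\lambda\delta_1\le\mu$, and the trade of $a$ for $b$ gives $\mu K\le\lambda\delta_2$. These are incompatible.

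\emph{Suppose (C1) holds and (C2) fails} for $X=T+ab$ and $Y=T+cd$, with $u(X)\le u(Y)$. Let $z$ be the highest utility of a mixed bundle, so that $2z\le u(X)+u(Y)$. There are three cases.

\emph{Case 1: $u(X)=u(Y)$.} Each complementary pair has a member worse than $X$. These two members share one of the four houses. After relabeling, and exchanging $X$ and $Y$ if necessary, they are $T+bc$ and $T+bd$. Give the owner $X$, and let the holders of $c$ and $d$ have utility $2$ for $a$. If either obtains $a$ while the other stays, the owner loses, so the allocation is efficient. Now take any positive weights. Give $Y$ to the owner, $a$ to the holder with the larger weight, and $b$ to the other. Weighted utility rises, so (iii) fails.

\emph{Case 2: $z\le u(X)<u(Y)$.} Give the owner $X$. Let the holder of $d$ have utility $0$ for $c$, and let the holder of $c$ have utility $0$ for $a$ and $b$. No holder can gain. In an improvement the holder of $d$ has $c$ or $d$, so the owner has $X$ or a mixed bundle and does not gain either. The allocation is thus efficient. Under (iv) we would have $\pi_d\le\pi_c\le\min(\pi_a,\pi_b)$. Then $\pi(Y)\le\pi(X)$, which contradicts the owner's inequality for $Y$.

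\emph{Case 3: $u(X)<z$.} Then $z<u(Y)$. Label the houses so that $u(T+ac)=z$, and give the owner $T+ac$. By (C1) in $T+bcd$, the bundles $T+bc$ and $T+bd$ have a common utility $z'\le z$. Let the holder of $d$ have utility $0$ for $c$. Let the holder of $b$ have utility $0$ for $a$ if $z'=z$, and utility $1$ for $a$ if $z'<z$.

In an improvement the owner has a mixed bundle and does not gain. The holder of $b$ gains only if he obtains $a$ and $z'<z$, and then the owner loses. So the allocation is efficient. Under (iv), the holders' inequalities give $\pi_d\le\pi_c$ and $\pi_b\le\pi_a$. Adding the owner's inequalities for $X$ and $Y$ gives
\[
0\le\lambda\bigl(u(X)+u(Y)-2z\bigr)\le(\pi_b-\pi_a)+(\pi_d-\pi_c)\le0.
\]
If $z'<z$, the last inequality is strict. If $z'=z$, both members of $\{T+ac,T+bd\}$ have utility $z$, and the failure of (C2) makes the first inequality strict. Either way we have a contradiction.
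\end{proof}

\subsection{Interpretation of conditions (C1) and (C2)}

A utility on bundles of size $k$ is a \emph{valuated matroid} (Dress and Wenzel 1992) if, for all $X,Y$ and $a\in X\setminus Y$, there is $b\in Y\setminus X$ with
\[
u(X)+u(Y)\le u(X-a+b)+u(Y-b+a).
\]
This is the form that gross substitutability takes for bundles of fixed size. We use the following standard facts (Fujishige and Yang 2003; Murota 2016). Matroid rank functions and unit-demand valuations have the gross substitutes property. If a valuation $w$ on the subsets of $G\subseteq H$ has this property, then $B\mapsto w(B\cap G)$ is a valuated matroid on the bundles of any fixed size in $H$.

\begin{proposition}\label{examples}
(a) A valuated matroid is admissible if and only if it satisfies (C1). In particular, matroid rank functions are admissible.

(b) A strictly increasing concave transformation of an admissible utility is admissible.

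(c) Give the houses positive costs $c_a$, any two of which differ by a factor of at least two, and fix $1\le r\le k$. If $-u(B)$ is the $r$th smallest cost in $B$, then $u$ is admissible.
\end{proposition}

\begin{proof}
(a) The exchange inequality gives a complementary pair of total utility at least $2\bar u$, which implies (C2). Removing one element from a set lowers its rank by zero or one, so rank functions satisfy (C1).

(b) Condition (C1) is ordinal. Condition (C2) is preserved because the transformation $\phi$ is strictly increasing and $2\phi(\bar u)\ge\phi(u(X))+\phi(u(Y))$.

(c) Within a set of $k+1$ houses, $-u$ equals the $r$th or the $(r+1)$th smallest cost, so (C1) holds. Let $X,Y$ be at distance two with $u(X)\le u(Y)$. Write $u(X)=-c_p$, and call a house \emph{low} if it costs less than $c_p$. Then $X$ has $r-1$ low houses. If $u(X)<u(Y)$, then $Y$ has at least $r$, and so does some mixed bundle. The utility of that bundle is at least $-c_p/2>\bar u$. If $u(X)=u(Y)$, both bundles contain $p$ and $r-1$ low houses. Swapping two houses that are both low, or both not low, gives a complementary pair of utility $\bar u$.
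\end{proof}

With $r=k$, part (c) describes an individual who cares only about her worst house. Take $k=2$ and four houses with costs $1,2,4,8$. The three ways of splitting them into pairs have total utilities $-10,-12,-12$, so this admissible utility is not a valuated matroid. In the other direction, an additive utility on pairs with three distinct house values is a valuated matroid that violates (C1). Theorem~\ref{main} allows all the utilities of Proposition~\ref{examples} to be mixed with arbitrary single-house utilities in one market.

\bigskip

We next turn to the usual model in which a finite set $G$ of goods is partitioned with no restriction on sizes. Say that a valuation $w$ on the subsets of $G$ has \emph{equal margins} if, for each $S\subseteq G$, the nonzero numbers among $w(S)-w(S-a)$, $a\in S$, are equal. Their common value may depend on $S$. Unit-demand valuations and matroid rank functions have equal margins.

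\begin{proposition}\label{gs}
(a) If all valuations have the gross substitutes property and equal margins, a partition of $G$ is Pareto efficient if and only if it maximizes $\sum_i\lambda_iw_i$ for some $\lambda_i>0$.

(b) If a monotone valuation $w$ does not have equal margins, this equivalence fails in some market where one individual has valuation $w$ and all others have unit demand.
\end{proposition}

\begin{proof}
(a) Add $(n-1)|G|$ dummy houses, put $k_i=|G|$, and let $u_i(B)=w_i(B\cap G)$. The two markets have the same attainable utility vectors, and each $u_i$ is a valuated matroid. Within a set $W$ of $k_i+1$ houses, $u_i$ takes only the values $w_i(S)$ and $w_i(S-a)$, where $S=W\cap G$. So (C1) holds, and Theorem~\ref{main} applies.

(b) There are $a,b\in S$ with $w(S)>w(S-b)>w(S-a)$. Give this individual $S-b$. Give $b$ to a unit-demand individual who values $b$ at $1$, $a$ at $1+K$ with $K>0$, and all else at zero. Give each good outside $S$ to somebody who values only that good. By monotonicity, the partition is efficient. The weights $\lambda,\mu$ of the first two individuals would have to satisfy
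\[
\lambda\bigl(w(S)-w(S-b)\bigr)\le\mu,\qquad\mu K\le\lambda\bigl(w(S-b)-w(S-a)\bigr),
\]
which is impossible for large $K$.
\end{proof}

Finally, a constraint on the set of occupied houses can be represented by one more individual. This gives a counterpart, for welfare weights and with indifferences allowed, of the result of Imamura and Kawase (2024).

\begin{proposition}
Let $n<|H|$ individuals occupy distinct houses, one each, and let the occupied set be required to lie in a nonempty family $\mathcal B$ of sets of size $n$. The following are equivalent:

(a) for all utilities, every constrained efficient allocation maximizes a positively weighted sum of utilities over the feasible allocations;

(b) $\mathcal B$ is the family of bases of a matroid.
\end{proposition}

\begin{proof}
Let $\mathcal V$ consist of the complements of the members of $\mathcal B$. By matroid duality, (b) holds if and only if $\mathcal V$ is the family of bases of a matroid. If so, add an individual who holds the vacant houses and whose utility is the rank function of $\mathcal V$. Her utility is maximal exactly at the feasible allocations. A constrained efficient allocation is then efficient in the enlarged market, and Theorem~\ref{main} gives (a).

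Otherwise there are $V,V'\in\mathcal V$ and $a\in V\setminus V'$ such that $V-a+b\notin\mathcal V$ for all $b\in V'\setminus V$. Leave $V$ vacant. Let everybody have utility $0$ for his own house and $-1$ for any other, except that the occupants of $V'\setminus V$ have utility $n$ for $a$. This allocation is constrained efficient. Given positive weights, move these occupants to $V\setminus V'$, assigning $a$ to one with the largest weight. This is feasible and raises weighted utility, so (a) fails.
\end{proof}

\section{Concluding remarks}

We close with two remarks.

First, the validity of the duality for single houses depends only on preference orderings. For bundles, the tests (i), (ii) and (v) remain ordinal, as does (C1), but (C2) restricts attitudes to risk. Theorem~\ref{converse} shows that this restriction is unavoidable, down to the treatment of equality in (C2).

Second, our maximality result concerns the duality as a whole, including Afriat's inequalities. For the equivalence of (i) and (iii) alone, we have shown that (C1) is always necessary in the sense of Theorem~\ref{converse}, and that it is sufficient when (C2) holds. This settles the question for gross substitutes. We have not determined which domains preserve only this equivalence, or only that of (i) and (v), when (C2) fails.

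\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Afriat, S. (1967). The construction of utility functions from expenditure data. \emph{International Economic Review} 8.
\item Benabbou, N., M. Chakraborty, A. Igarashi and Y. Zick (2021). Finding fair and efficient allocations for matroid rank valuations. \emph{ACM Transactions on Economics and Computation} 9.
\item Bikhchandani, S. and J. Mamer (1997). Competitive equilibrium in an exchange economy with indivisibilities. \emph{Journal of Economic Theory} 74.
\item Che, Y.-K., J. Kim, F. Kojima and C. Ryan (2024). ``Near'' weighted utilitarian characterizations of Pareto optima. \emph{Econometrica} 92.
\item de Keijzer, B., S. Bouveret, T. Klos and Y. Zhang (2009). On the complexity of efficiency and envy-freeness in fair division of indivisible goods with additive preferences. In \emph{Algorithmic Decision Theory}, Springer.
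\item Dress, A. and W. Wenzel (1992). Valuated matroids. \emph{Advances in Mathematics} 93.
\item Ekeland, I. and A. Galichon (2013). The housing problem and revealed preference theory: duality and an application. \emph{Economic Theory} 54. Statement numbers refer to the 2021 arXiv version.
\item Forges, F. and E. Minelli (2009). Afriat's theorem for general budget sets. \emph{Journal of Economic Theory} 144.
\item Fostel, A., H. Scarf and M. Todd (2004). Two new proofs of Afriat's theorem. \emph{Economic Theory} 24.
\item Fujishige, S. and Z. Yang (2003). A note on Kelso and Crawford's gross substitutes condition. \emph{Mathematics of Operations Research} 28.
\item Gul, F. and E. Stacchetti (1999). Walrasian equilibrium with gross substitutes. \emph{Journal of Economic Theory} 87.
\item He, T. and R. Hu (2026). Revisiting the Houtman--Maks index: combinatorial Afriat inequalities and compact formulations. arXiv:2611.40754.
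\item Imamura, K. and Y. Kawase (2024). Efficient matching under general constraints. \emph{Games and Economic Behavior} 145.
\item Kelso, A. and V. Crawford (1982). Job matching, coalition formation, and gross substitutes. \emph{Econometrica} 50.
\item Kolesnikov, A., O. Kudryavtseva and T. Nagapetyan (2013). Remarks on the Afriat's theorem and the Monge--Kantorovich problem. arXiv:1302.4695.
\item Lanier, J., M. Polisson and J. Quah (2026). Revealed preference with optimal transport: money pumps, bounded rationality, and preference recovery. arXiv:2404.04843.
\item Miralles, A. and M. Pycia (2021). Foundations of pseudomarkets: Walrasian equilibria for discrete resources. \emph{Journal of Economic Theory} 196.
\item Murota, K. (2003). \emph{Discrete Convex Analysis}. SIAM.
\item Murota, K. (2016). Discrete convex analysis: a tool for economics and game theory. \emph{Journal of Mechanism and Institution Design} 1.
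\item Murota, K. and A. Shioura (2003). Quasi M-convex and L-convex functions: quasiconvexity in discrete optimization. \emph{Discrete Applied Mathematics} 131.
\item Shapley, L. and H. Scarf (1974). On cores and indivisibility. \emph{Journal of Mathematical Economics} 1.
\item van Rossum, B. and T. Dollevoet (2025). Pareto-optimal linear programming. arXiv:2509.18073.
\end{list}}

\end{document}
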